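\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\fsum}[1]{\mathop{{\sum}^{(#1)}}}

\title{\bf Recursive forests attain the uncensored minimax rate under interval censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval censored recursive forests alternate between conditioning the current survival estimate on each observed interval and growing a new forest. We prove that this recursion removes the cost of interval censoring, up to logarithmic factors. Suppose there are $p\ge2$ covariates and the failure time density is $\alpha$-H\"older in the covariates, $\alpha\le1$, with no smoothness in time. Forests that average the conditioned curves in their terminal nodes then attain integrated squared error $n^{-2\alpha/(2\alpha+p)}$, the minimax rate for exactly observed failure times. One monitoring time per subject suffices. The trees need regular, overlapping nodes, but may be regrown at every iteration with any data-dependent splitting criterion. Forests that fit the nonparametric maximum likelihood estimator in each node cannot beat the slower rate $n^{-2\alpha/(3\alpha+p)}$. We also determine how many iterations are needed.
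\end{abstract}

\section{Introduction}
\label{s:intro}

Interval censoring slows nonparametric estimation. From $n$ exact failure times, a survival curve with a bounded density can be estimated with squared error of order $n^{-1}$. From current status data the best order is $n^{-2/3}$ \citep{gw}. The known regression rates show a similar loss, because the monitoring time acts as an extra covariate. With one covariate, \citet{plancade} found that the minimax rates over anisotropic Besov balls are those of bivariate regression. With $p$ covariates and a Lipschitz conditional distribution function, the neural network bound of \citet{wu} is $n^{-2/(p+3)}$ up to logarithms, whereas the uncensored rate is $n^{-2/(p+2)}$.

Tree-based methods for these data usually compute a nonparametric maximum likelihood estimator (NPMLE) from the subjects near the point of prediction \citep{fu,yao}. Building on the recursive imputation of \citet{zhu}, \citet{cho} introduced interval censored recursive forests (ICRF), in which each forest supplies conditional survival curves to the next. They offered two rules for the terminal nodes. The \emph{quasi-honest} rule computes the NPMLE from the raw intervals in the node. The \emph{exploitative} rule averages the curves of the previous iteration, each conditioned on its subject's interval.

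The premise of ICRF is that recursion recovers information that censoring hides. To our knowledge no theorem supports this. \citet{cho} prove consistency, without a rate, for the quasi-honest rule with random splits. They caution that the exploitative rule may be biased, fail to converge, or dilute the signal, and they leave the choice of rule open. The rates of \citet{cui} concern right-censored data and Nelson--Aalen estimates in the nodes. \citet{bian} use ICRF as a first stage and rely on its consistency.

We show that the premise is correct, and that the exploitative rule is the one that delivers the gain. In the setting of Section~\ref{s:rates}, and up to logarithmic factors:
\begin{enumerate}
\item The exploitative forest has integrated squared error $n^{-2\alpha/(2\alpha+p)}$, whatever criterion selects the splits. No estimator does better even if it sees every failure time exactly.
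\item The quasi-honest forest has worst-case error at least $n^{-2\alpha/(3\alpha+p)}$, whatever the splitting criterion and the number of iterations.
\item Stopping the exploitative recursion after $K$ iterations costs $1/K$, and this cost is attained.
\end{enumerate}

A node with $m$ subjects cannot by itself beat $m^{-2/3}$. The recursion reaches $m^{-1}$ because the nodes of different trees overlap, so that information travels between them. Our smoothness condition is placed on the density, and is therefore of dominating mixed type for the distribution function. This is why there is no conflict with the lower bound of \citet{plancade}. It is well known that purpose-built tensor product estimators can exploit mixed smoothness \citep{lin}. What is new here is that an existing forest algorithm does so with no basis, penalty or bandwidth in time.

The recursion is a version of the self-consistency algorithm \citep{efron,turnbull} with a smoothing step, and is related to the smoothed EM algorithm of \citet{silverman} and the kernel-weighted estimator of \citet{dehghan}. Our proof adapts the telescoping Kullback--Leibler argument of \citet{ct}, and it handles adaptive splits by bounding the noise over all rectangles, as do \citet{ww}. Its main new ingredient is an energy inequality which forces the trees to agree with one another at all time scales.

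Section~\ref{s:setup} describes the data and Section~\ref{s:method} the forests. Section~\ref{s:rates} states the results, and Section~\ref{s:discuss} discusses their scope. Complete proofs are in the Supplementary Materials that follow.

\section{Data setup and model}
\label{s:setup}

We scale time so that the study ends at $1$, and record any later failure as $\infty$. Thus the failure time $T$ lies in $\mathbb T=(0,1]\cup\{\infty\}$. Densities are taken with respect to $\nu$, Lebesgue measure on $(0,1]$ plus a unit mass at $\infty$. The covariate $X$ lies in $\mathcal X=(0,1]^p$, equipped with the maximum norm, and $F_0(\cdot|x)$ is the law of $T$ given $X=x$.

A subject has a random number $M\ge1$ of monitoring times $0<U_1<\dots<U_M<1$, which are independent of $T$ given $X$. They divide $\mathbb T$ into the \emph{cells} $(0,U_1],\dots,(U_M,\infty]$. Let $I=(L,R]$ be the cell containing $T$. We observe $n\ge3$ independent copies $(X_i,I_i)$ of $(X,I)$. The law of the monitoring times is unknown.

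For a signed measure $u$ on $\mathbb T$, write $u(t)=u((0,t])$ and $\|u\|^2=\int_0^1u(t)^2dt$. The integrated squared error of an estimate $F$, or of its survival function $1-F$, is
\[
\ISE(F)=\int_{\mathcal X}\|F(\cdot|x)-F_0(\cdot|x)\|^2dx .
\]

\section{Recursive forests}
\label{s:method}

\subsection{Overview of the recursion}

The initial estimate $F^{(0)}(\cdot|x)$ may depend on the data. We only require its density to lie between $1/n$ and $n$. Iteration $k=1,\dots,K$ of the exploitative recursion has three steps.
\begin{enumerate}
\item For each $i$, let $Q_i^{(k-1)}$ be the distribution $F^{(k-1)}(\cdot|X_i)$ conditioned on $I_i$.
\item Grow $B$ trees. Let $A_{k,b}(x)$ be the terminal node of tree $b$ that contains $x$.
\item With $n_A$ the number of subjects in node $A$, set
\begin{equation}\label{e:rec}
G_A=\frac1{n_A}\sum_{X_i\in A}Q_i^{(k-1)},\qquad
F^{(k)}(\cdot|x)=\frac1B\sum_{b=1}^BG_{A_{k,b}(x)} .
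\end{equation}
\end{enumerate}
An empty node receives an arbitrary distribution. This is the exploitative update of \citet{cho}, with every tree using the whole sample. We omit their kernel smoothing of the output, which does not feed back into the recursion.

\subsection{Splitting rules}
\label{s:split}

Our theorems impose only geometric conditions on the nodes. The following form of extremely randomized trees \citep{geurts}, the tree type used in ICRF, satisfies them. Fix $\kappa\in(0,1/2)$ and $H<1$. A node is terminal if its longest side is at most $H$. Otherwise, choose one or more candidate variables among those whose side is at least $\kappa$ times the longest. For each candidate, draw a cut-off uniformly from its side, excluding a fraction $\kappa$ at both ends. Then select one of these cuts by any criterion based on the data and the earlier iterations. The generalized Wilcoxon and log-rank statistics of \citet{cho} are examples. Different trees use independent randomization.

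\subsection{Quasi-honest forests}
\label{s:qh}

For a rectangle $A$, let $\hat F_A$ be a fixed version of the NPMLE based on $\{I_i:X_i\in A\}$. It may be smoothed by a nonrandom symmetric probability kernel supported in $[-1/8,1/8]$. We call $\hat F$ a \emph{quasi-honest forest} if, for each $x$, $\hat F(\cdot|x)$ is a convex combination of estimates $\hat F_A$ from nodes $A\ni x$. The nodes and weights may depend on the data in any way. The definition therefore covers every splitting criterion, number of iterations and stopping rule.

\section{Rates of convergence}
\label{s:rates}

Fix $p\ge2$, $0<\alpha\le1$ and a constant $\zeta\ge4$. Let $1/h\ge2$ be an integer, and divide $\mathcal X$ into a grid of cubes of side $h$. Two cubes are \emph{adjacent} if they share a face. Put
\[
m=nh^p,\qquad \ell=\log n,\qquad \delta^2=h^{2\alpha}+\ell^5/m .
\]

\begin{assumption}[Covariates and monitoring times]\label{a:mon}
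The density of $X$ lies in $[1/\zeta,\zeta]$, and $M\le\zeta$. Given $X=x$, the subdensity of $(U_1,\dots,U_j)$ on $\{M=j\}$ is at most $\zeta$ for each $j$, and the expected number of monitoring times in any interval $J\subset(0,1]$ is at least $|J|/\zeta$.
\end{assumption}

\begin{assumption}[H\"older continuity in the covariates]\label{a:f}
$F_0(\cdot|x)$ has a density $f_0(\cdot|x)$ with values in $[1/\zeta,\zeta]$, and
$\|f_0(\cdot|x)-f_0(\cdot|x')\|_{L^2(\nu)}\le\zeta|x-x'|^\alpha$ for all $x,x'$.
\end{assumption}

\begin{assumption}[Terminal node size]\label{a:size}
Every terminal node is a product of intervals $(a,b]$ with lengths in $[2h,\zeta h]$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
At every iteration, each pair of adjacent cubes lies within one terminal node in at least $B/\zeta$ of the trees.
\end{assumption}

The monitoring times need not be separated from each other, and their law need not be continuous in $x$. Assumption~\ref{a:f} holds, for a suitable $\zeta$, whenever the hazard is bounded above and below and is uniformly $\alpha$-H\"older in $x$. We write $\mathcal F$ for the class it defines. The last two assumptions are supplied by the random cut-offs.

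\begin{proposition}\label{p:ert}
There are constants $C_0$ and $\zeta_0$, depending only on $p$ and $\kappa$, with the following property. If $H=C_0h<1$ and $\zeta\ge\zeta_0$, the trees of Section~\ref{s:split} satisfy Assumption~\ref{a:size}, and they satisfy Assumption~\ref{a:overlap} except with probability at most $pKh^{-p}e^{-B/8}$.
\end{proposition}

\subsection{The rate of the exploitative forest}

\begin{theorem}[Recursion attains the uncensored rate]\label{t:main}
Under Assumptions~\ref{a:mon}--\ref{a:overlap}, there is a constant $C$ depending only on $p$ and $\zeta$ such that, for every $K\ge1$ and every data-dependent choice of the trees,
\[
\E\,\frac1K\sum_{k=1}^K\ISE(F^{(k)})\le C\Big(h^{2\alpha}+\frac{\log^5n}{nh^p}+\frac{\log n}K\Big).
\]
If Assumptions~\ref{a:size} and~\ref{a:overlap} fail with some probability, the bound holds with that probability added.
\end{theorem}

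Take $h\asymp(\ell^5/n)^{1/(2\alpha+p)}$ and any $K\ge m$. By convexity, the average $\bar F=K^{-1}\sum_kF^{(k)}$ satisfies
\begin{equation}\label{e:rate}
\sup_{F_0\in\mathcal F}\E\,\ISE(\bar F)\le C\Big(\frac{\log^5n}n\Big)^{2\alpha/(2\alpha+p)} .
\end{equation}
No upper limit on $K$ is needed. For $K$ polynomial in $n$, Proposition~\ref{p:ert} asks for only $O(\log n)$ trees per forest.

One can also select a single iterate without knowing $\alpha$, provided the monitoring times are recorded for a held-out half of the sample. For each held-out subject pick one monitoring time $\tilde U$ at random. Then $1\{T\le\tilde U\}$ has regression function $F_0(\tilde U|X)$, with a design density bounded above and below. Least squares selection among bounded candidates has at most twice the risk of the best one, plus $C/n$ times the logarithm of their number \citep[Theorem~7.1]{gyorfi}. Selecting among dyadic $h\ge n^{-1/p}$ and $k\le n$ therefore also gives~\eqref{e:rate}.

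\subsection{Lower bounds}

In the next three theorems $X$ is uniform, $M=1$, and $U_1$ is uniform and independent of $(X,T)$. The constant $c>0$ depends only on $p$ and $\zeta$, and $n$ is sufficiently large. The first is the classical regression bound, included for comparison.

\begin{theorem}[The uncensored benchmark]\label{t:minimax}
Every estimator $\hat F$ based on $(X_i,T_i,I_i)_{i\le n}$ satisfies $\sup_{F_0\in\mathcal F}\E\,\ISE(\hat F)\ge c\,n^{-2\alpha/(2\alpha+p)}$.
\end{theorem}

\begin{theorem}[Quasi-honest forests are polynomially slower]\label{t:qh}
Let $m\ge\log^8n$. Every quasi-honest forest $\hat F$ whose nodes obey Assumption~\ref{a:size} satisfies
\[
\sup_{F_0\in\mathcal F}\E\,\ISE(\hat F)\ge c\,\frac{h^{2\alpha}+m^{-2/3}}{\log^2n}\ge c\,\frac{n^{-2\alpha/(3\alpha+p)}}{\log^2n}.
\]
\end{theorem}

\begin{theorem}[The cost of stopping early]\label{t:K}
Suppose Assumptions~\ref{a:size} and~\ref{a:overlap} hold, $F^{(0)}(t|x)=t/2$ on $(0,1]$, and $K\delta^2\le c$. There is an $F_0\in\mathcal F$, under which $F^{(0)}$ is the true marginal law of $T$, such that
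\[
\Pr\Big\{\min_{1\le k\le K}\ISE(F^{(k)})\ge c/K\Big\}\ge1/2 .
\]
\end{theorem}

So, up to logarithms, $n^{2\alpha/(2\alpha+p)}$ iterations are sufficient for~\eqref{e:rate} and in the worst case necessary.

\subsection{Outline of the proof of Theorem~\ref{t:main}}

An entropy inequality shows that the iterates have, on average, nearly the likelihood of $F_0$ (Lemma~\ref{l:entropy}). It remains to show that they do not obtain it by overfitting. We measure the disagreement among the trees in a norm that counts about half a derivative of the survival curve. If the trees agree in this norm and their nodes overlap, the forest cannot follow the noise (Lemmas~\ref{l:overlap} and~\ref{l:fit}). This step needs $p\ge2$.

Finally, the trees must agree (Lemma~\ref{l:agree}). Averaging them removes from the squared error, in the same norm, exactly their disagreement. Conditioning on the intervals puts back only the product of the current error and the current residual, up to a logarithm. The latter bound rests on the monotonicity of distribution functions (Lemma~\ref{l:mono}).

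\section{Discussion}
\label{s:discuss}

For worst-case integrated error over $\mathcal F$, these results decide between the two terminal node rules. The exploitative rule is nearly optimal and the quasi-honest rule is not. The dilution of signal reported by \citet{cho} is real in the sense of Theorem~\ref{t:K}, but further iterations remove it. The recursion was motivated as a way to choose better splits. The gain proved here has another source, since it is present even when the splits ignore the data.

Diversity among the trees is essential. If all trees at all iterations shared one fixed partition, \eqref{e:rec} would be Turnbull's algorithm run separately in each node, on about $m$ subjects. Two suitably staggered partitions already satisfy Assumption~\ref{a:overlap}.

The analysis has limits. The dimension is fixed, and we do not treat $p=1$, $\alpha>1$, subsampling, or nodes of unbounded aspect ratio. In particular, Theorem~\ref{t:main} shows that adaptive splitting does no harm, but not that it adapts to sparsity. It controls the average error along the recursion, and does not assert that the iterates converge. We have not optimized the logarithmic factors, and the rates do not say which rule is better at a given sample size.

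\appendix
\section*{Supplementary Materials}

We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $p$ and $\zeta$.

\section{Preliminaries}
\label{s:prelim}

\subsection{Notation}

Since $\ISE\le1$, in proving Theorem~\ref{t:main} we may assume that $n$ is large and $m\ge\ell^5$. Grid cubes are denoted by $V$, adjacency by $V\sim V'$, and their number by $N=n/m$. By Chernoff's bound, with probability at least $1-1/n$ every cube contains between $m/(2\zeta)$ and $2\zeta m$ of the $X_i$. In Sections~\ref{s:prelim} and~\ref{s:upper} we condition on covariates with this property.

By Assumption~\ref{a:size}, each terminal node contains a cube and meets $O(1)$ cubes, so $n_A\asymp m$. A set of diameter $O(h)$ meets $O(1)$ terminal nodes of any one tree.

We write $i\in A$ for $X_i\in A$, $\Pn$ for the average over $i\le n$, $F_i^{(k)}=F^{(k)}(\cdot|X_i)$ and $F_{0i}=F_0(\cdot|X_i)$. The symbol $\fsum{k}_A$ denotes the sum over the terminal nodes of all trees of iteration $k$, \emph{divided by $B$}. Thus $F_i^{(k)}=\fsum{k}_{A\ni X_i}G_A$. Assumption~\ref{a:f} gives $\|F_0(\cdot|x)-F_0(\cdot|x')\|_{\TV}\lesssim|x-x'|^\alpha$, where $\|u\|_{\TV}=|u|(\mathbb T)$.

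\subsection{A multiscale norm}

Let $\mathcal J$ consist of $(-1,1]$ and the dyadic subintervals of $(0,1]$ of length at least $n^{-9}$. The intervals of a given length form a \emph{level}, and there are $O(\ell)$ levels. Set $u(t)=0$ for $t\le0$. Let $c_J(u)$ be the mean of $u(t)$ over the right half of $J$ minus its mean over the left half. By Fubini's theorem $c_J(u)=\int\lambda_J\,du$, where $\lambda_J$ is the tent function of height one on $J$. With $w_J=1-\inf J$, define the Hilbert seminorm
\[
\nn u^2=\sum_{J\in\mathcal J}w_Jc_J(u)^2 .
\]
Within a level $\sum_J|c_J(u)|\le\|u\|_{\TV}$, so
\begin{equation}\label{e:tv}
\nn u^2\lesssim\ell\|u\|_{\TV}^2,\qquad\text{and also}\qquad\|u\|\le\|u\|_{\TV}.
\end{equation}
The inner product of $e$ and $v$ for $\nn\cdot$ is $\int\phi_e\,dv$, where $\phi_e=\sum_Jw_Jc_J(e)\lambda_J$.

\begin{lemma}[Monotonicity]\label{l:mono}
Let $F,G,F_*,G_*$ be distributions with densities, those of $F_*$ and $G_*$ being at most $\zeta$. With $e=F-F_*$,
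\[
\sup|\phi_e|\lesssim\ell,\qquad\int\phi_e^2\,dG\lesssim\ell^2\big(\|e\|^2+\|G-G_*\|^2\big).
\]
\end{lemma}

\begin{proof}
The first bound follows from $|c_J(e)|\le1$. We claim that, within each level,
\begin{equation}\label{e:cube}
\sum_J|J|c_J(e)^2\lesssim\|e\|^2,\qquad\sum_Jw_J|c_J(e)|^3\lesssim\|e\|^2 .
\end{equation}
The first inequality is Cauchy--Schwarz. For the second, if $\sup J=1$ then $w_J=|J|$, and if $F(J)\le4\zeta|J|$ then $|c_J(e)|\le4\zeta|J|$. Such terms are covered by the first inequality.

For any other $J$ we have $|c_J(e)|\le F(J)$, and $1-t\ge w_J/2$ on $J$. The map $t\mapsto F(t)$ carries $F$ on $J$ to Lebesgue measure on an interval of length $F(J)$, while $F_*(t)$ varies by at most $F(J)/4$ on $J$. Hence $(\int_Je^2dF)^{1/2}\ge(12^{-1/2}-1/4)F(J)^{3/2}$. These terms therefore sum to at most a constant times
\[
\int_0^1(1-t)e^2\,dF=\int_0^1(1-t)e^2\,dF_*+\frac13\int_0^1e^3\,dt\lesssim\|e\|^2,
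\]
where we integrated $(1-t)\,d(e^3/3)$ by parts. This proves~\eqref{e:cube}.

Each $t$ lies in $O(\ell)$ intervals, so $\phi_e^2\lesssim\ell\sum_Jw_Jc_J(e)^2\lambda_J$. Moreover $\int\lambda_JdG\le\zeta|J|+|c_J(G-G_*)|$. Use $a^2b\le a^3+b^3$ for $a,b\ge0$, apply~\eqref{e:cube} to $e$ and to $G-G_*$, and sum over the levels.
\end{proof}

\subsection{Probability bounds that do not involve the trees}

A \emph{reference} is a conditional distribution $F_*$ whose density $f_*$ lies in $[1/\zeta,\zeta]$. Given a reference, let $F_{*i}=F_*(\cdot|X_i)$, let $Q_i^*$ be $F_{*i}$ conditioned on $I_i$, and put
\[
Y_{ij}=\int\log\frac{f_*(t|X_i)}{f_*(t|X_j)}\,dQ_i^*(t).
\]

\begin{lemma}\label{l:event}
There is an event $\Omega$ of probability $1-O(1/n)$ on which:
\begin{enumerate}
\item[(a)] the monitoring times of all subjects and the points $0$ and $1$ are at least $n^{-3}$ apart;
\item[(b)] for the reference $F_0$, every rectangle $A$ with sides at most $\zeta h$, and every $j\in A$, we have $\sum_{i\in A}Y_{ij}\lesssim mh^{2\alpha}+\ell$;
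\item[(c)] for every cube $V$ and every difference $u$ of two distributions,
\[
m\|u\|^2+\ell\asymp\sum_{i\in V}u(I_i)^2+\ell .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the bounded densities and a union bound over $O(n^2)$ pairs.

For (b), note that $\E Q_i^*=F_{0i}$. For $i,j\in A$, Jensen's inequality gives
\[
\E e^{Y_{ij}}\le\int\frac{f_0(t|X_i)^2}{f_0(t|X_j)}\,d\nu(t)\le1+Ch^{2\alpha}.
\]
The $Y_{ij}$ are independent over $i$, and rectangles pick out at most $(n+1)^{2p}$ subsets of the sample. The exponential Markov inequality and a union bound give (b).

For (c), divide $(0,1]$ into $q=\lfloor m/(C_1\ell)\rfloor$ equal bins, with $C_1$ a large constant. Identify $z\in\mathbb R^q$ with a step function, with $z(0)=z(\infty)=0$. Define $y_i\in\mathbb R^q$ by $y_i^\top z=z(R_i)-z(L_i)$, so that $|y_i|_2^2\le2$. We claim that $\E(y_i^\top z)^2\asymp|z|_2^2/q$. The upper bound follows from the bounded densities.

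For the lower bound, let $\mathcal G$ be the event that the monitoring times of subject $i$ are at least $\kappa_0$ apart. Their intensity on the complement of $\mathcal G$ is $O(\kappa_0)$. For a small constant $\kappa_0$, their intensity on $\mathcal G$ is therefore at least $1/(2\zeta)$. On $\mathcal G$, each cell to the right of $U_1$ has probability at least $\kappa_0/\zeta$, and $-z(U_j)$ is the sum of the increments of $z$ over the cells to the right of $U_j$. Thus $\sum_jz(U_j)^2\lesssim\E\{(y_i^\top z)^2\mid U\}$ on $\mathcal G$, which proves the claim.

We now use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp}. If a sum of independent positive semidefinite $q\times q$ matrices of norm at most $2$ has an expectation with spectrum in $[\mu_-,\mu_+]$, then its own spectrum lies in $[\mu_-/2,2\mu_+]$ except with probability $2qe^{-c\mu_-}$. For $\sum_{i\in V}y_iy_i^\top$ we have $\mu_\pm\asymp m/q\ge C_1\ell$. So, with probability $1-O(1/n)$,
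\[
\sum_{i\in V}(y_i^\top z)^2\asymp m|z|_2^2/q\quad\text{for all $V$ and $z$.}
\]
By the scalar Chernoff bound we may also assume that each bin contains $O(\ell)$ interval endpoints from each cube.

Let $z$ be the vector of bin means of $u(t)$. On a bin, $|u(t)-z(t)|\le|u|(\text{bin})$, and $\sum_{\text{bins}}|u|(\text{bin})^2\le4$. Hence $0\le m\|u\|^2-m|z|_2^2/q\lesssim\ell$ and $\sum_{i\in V}\{u(I_i)-y_i^\top z\}^2\lesssim\ell$. This gives (c).
\end{proof}

On $\Omega$, all $G_A$ and $F_i^{(k)}$ have densities at most $n^5$. Indeed, the monitoring times cut $(0,1]$ into pieces of length at least $n^{-3}$. The initial densities satisfy $f(t)\le n^2f(t')$ for $t,t'$ in the same piece, and this property survives conditioning on $I_i$ and averaging.

Next we define the noise. Let $\theta_{(-1,1]}$ be the indicator of $(0,1]$. For the other $J\in\mathcal J$, let $\theta_J$ equal $-1/2$ on the left half of $J$, $1/2$ on the right half, and $0$ elsewhere. All $\theta_J$ vanish at $0$ and $\infty$. Let $\chi_i$ indicate that all bounded cells of subject $i$ have length at least $n^{-3}$, so $\chi_i=1$ on $\Omega$. Put
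\[
\xi_i(t)=\chi_i\Big\{\frac{1(t\in I_i)}{F_{0i}(I_i)}-1\Big\},\qquad
\eta_{iJ}=\chi_i\,\frac{\theta_J(R_i)-\theta_J(L_i)}{F_{0i}(I_i)} .
\]
Both have mean zero given the monitoring times; for $\eta_{iJ}$ the sum over the cells telescopes. For a vector $\eta=(\eta_J)$ write $|\eta|_*^2=\sum_J\eta_J^2/w_J$ and $(\eta,u)=\sum_J\eta_Jc_J(u)$, so that $|(\eta,u)|\le|\eta|_*\nn u$.

By the Haar expansion, $\sum_J\theta_J(t)c_J(u)$ is the mean of $u(\cdot)$ over a dyadic interval of length less than $n^{-9}$ containing $t$. So, on $\Omega$, for any difference $u$ of two distributions with densities at most $n^5$,
\begin{equation}\label{e:haar}
\int\xi_i\,du=\frac{u(I_i)}{F_{0i}(I_i)}=(\eta_i,u)+O(1/n).
\end{equation}

Let $\Phi_\omega$, $\omega\in\{0,\dots,1/h-1\}^p$, be the orthonormal cosine eigenvectors of the Laplacian of the adjacency graph of the cubes. Their eigenvalues are $\mu_\omega=\sum_{j\le p}4\sin^2(\pi h\omega_j/2)$, and $\Phi_0$ is constant. With maxima over all rectangles $A$, define
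\begin{gather*}
a_V=\max_A\sup_t\Big|\sum_{i\in A\cap V}\xi_i(t)\Big|,\qquad
b_V=\max_A\Big|\sum_{i\in A\cap V}\eta_i\Big|_*,\qquad
\hat\eta_\omega=\sum_V\Phi_\omega(V)\sum_{i\in V}\eta_i,\\
\sigma^2=\frac\ell m+\frac1{nm}\Big\{\sum_V(a_V^2+b_V^2)+\sum_{\omega\ne0}\frac{|\hat\eta_\omega|_*^2}{\mu_\omega}\Big\},\qquad
\sigma_0=\frac1n+\sup_t|\Pn\xi_i(t)| .
\end{gather*}

\begin{lemma}\label{l:noise}
The random variable $\Xi=\ell\sigma^2+\sigma_0+h^{2\alpha}$ satisfies $\E\,\Xi\lesssim\delta^2$.
\end{lemma}

\begin{proof}
A bounded cell $(s,t]$ has probability at least $(t-s)/\zeta$, and the last cell has probability at least $1/\zeta$. Hence
\[
\E\sup_t\xi_i(t)^2\le\E\,\chi_i\sum_{\text{cells }I'}\frac1{F_{0i}(I')}\lesssim\ell .
\]
Since $w_J\ge\max(1-t,|J|)$ for $t\in J$, we have $\sum_J\theta_J(t)^2/w_J\lesssim W(t):=\ell/(1-t+n^{-9})$. Treating the interior, first and last cells in turn,
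\[
\E|\eta_i|_*^2\lesssim\iint_{t-s\ge n^{-3}}\frac{W(s)+W(t)}{t-s}\,ds\,dt+\int_{n^{-3}}^1\frac{W(t)}t\,dt+\int_0^1W(s)\,ds\lesssim\ell^3 .
\]
Symmetrize the sums defining $a_V$, $b_V$ and $\sigma_0$ with independent random signs. Given the data, each supremum is over $n^{O(1)}$ distinct sums. A randomly signed sum of vectors $y_i$ in a Hilbert space has norm above $s$ with probability at most $2\exp\{-s^2/(2\sum_i|y_i|^2)\}$ \citep[Theorem~3.5]{pinelis}. Each supremum thus costs a factor $O(\ell)$ in the second moment:
\[
\E a_V^2\lesssim m\ell^2,\qquad\E b_V^2\lesssim m\ell^4,\qquad\E\sigma_0\lesssim\ell/\sqrt n .
\]
By independence, $\E|\hat\eta_\omega|_*^2\lesssim m\ell^3$. Since $\mu_\omega\ge4h^2\sum_j\omega_j^2$ and $p\ge2$,
\[
\sum_{\omega\ne0}\mu_\omega^{-1}\lesssim h^{-2}\sum_{1\le r\le1/h}r^{p-3}\lesssim N\ell .
\]
Therefore $\E\sigma^2\lesssim\ell^4/m$. Finally, $2\ell/\sqrt n\le h^2+\ell^2/(nh^2)\le\delta^2$, because $p\ge2$ and $\alpha\le1$.
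\end{proof}

\section{Proof of Theorem~\ref{t:main}}
\label{s:upper}

The lemmas in this section are deterministic. They hold on $\Omega$ for every sequence of forests that satisfies Assumptions~\ref{a:size} and~\ref{a:overlap}. For $k\ge1$ define
\begin{gather*}
r_i^{(k)}=\frac{F_i^{(k)}(I_i)}{F_{0i}(I_i)},\qquad Z_k=\Pn(r_i^{(k)}-1),\qquad\rho_k^2=\Pn\Big(\sqrt{r_i^{(k)}}-1\Big)^2,\\
E_k^2=\frac1N\fsum{k}_A\ \sum_{V:V\cap A\ne\emptyset}\ \sup_{x\in V}\|G_A-F_0(\cdot|x)\|^2 .
\end{gather*}
Here $Z_k$ measures the fit to the noise, $\rho_k$ the residual, and $E_k$ the error of the individual trees. Jensen's inequality gives $\ISE(F^{(k)})\le E_k^2$ and $\Pn\|F_i^{(k)}-F_{0i}\|^2\lesssim E_k^2$. Since $\log r\le2(\sqrt r-1)=r-1-(\sqrt r-1)^2$,
\begin{equation}\label{e:log}
\Pn\log r_i^{(k)}\le Z_k-\rho_k^2 .
\end{equation}
For a Hilbert seminorm $\|\cdot\|_\circ$, the \emph{disagreement} of the $k$th forest is
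\[
\Dis_k=\frac1n\fsum{k}_A\sum_{i\in A}\|G_A-F_i^{(k)}\|_\circ^2 .
\]
We denote it by $d_k^2$ for $\|\cdot\|$ and by $\Delta_k^2$ for $\nn\cdot$.

\begin{lemma}[Entropy inequality]\label{l:entropy}
Fix a reference and let $D_k=\Pn\KL(Q_i^*\,\|\,Q_i^{(k)})$. Choose a subject $j(A)$ in each terminal node. For $k\ge1$,
\[
D_k-D_{k-1}\le\Pn\log\frac{F_i^{(k)}(I_i)}{F_{*i}(I_i)}+\frac1n\fsum{k}_A\sum_{i\in A}Y_{i,j(A)} .
\]
Moreover $D_0\le2\log(\zeta n)$.
\end{lemma}

\begin{proof}
The ratio of the densities of $F_*$ and $F^{(0)}$ lies in $[1/(\zeta n),\zeta n]$, which gives the bound on $D_0$. The divergences below are finite by induction, since $G_A\ge Q_i^{(k-1)}/n$ for $i\in A$. By convexity,
\[
\KL(Q_i^*\|Q_i^{(k)})-\log F_i^{(k)}(I_i)=\KL(Q_i^*\|F_i^{(k)})\le\fsum{k}_{A\ni X_i}\KL(Q_i^*\|G_A).
\]
Let $Q_A^*$ be the mean of the $Q_i^*$ over $A$. For any distribution $G$,
\[
\sum_{i\in A}\KL(Q_i^*\|G)=\sum_{i\in A}\KL(Q_i^*\|Q_A^*)+n_A\KL(Q_A^*\|G).
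\]
Use this with $G=G_A$ and with $G=F_{*j(A)}$. Bound $\KL(Q_A^*\|G_A)$ by joint convexity and~\eqref{e:rec}. The result is
\[
\sum_{i\in A}\KL(Q_i^*\|G_A)\le\sum_{i\in A}\big\{\KL(Q_i^*\|F_{*j(A)})+\KL(Q_i^*\|Q_i^{(k-1)})\big\}.
\]
Since $\KL(Q_i^*\|F_{*j})=Y_{ij}-\log F_{*i}(I_i)$, summing over the nodes proves the lemma.
\end{proof}

In the next two lemmas $k\ge1$ is fixed, $F_i=F_i^{(k)}$, and $H_V$ is the mean of the $F_i$ over $i\in V$.

\begin{lemma}[Overlap]\label{l:overlap}
For any Hilbert seminorm,
\[
\sum_{V\sim V'}\|H_V-H_{V'}\|_\circ^2+\fsum{k}_A\ \sum_{V:V\cap A\ne\emptyset}\|G_A-H_V\|_\circ^2\lesssim N\,\Dis_k .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\fsum{k}_A\sum_{V\subset A}\|G_A-H_V\|_\circ^2\lesssim N\Dis_k$. For $V\sim V'$, Assumption~\ref{a:overlap} gives
\[
\|H_V-H_{V'}\|_\circ^2\le2\zeta\fsum{k}_{A\supset V\cup V'}\big(\|G_A-H_V\|_\circ^2+\|G_A-H_{V'}\|_\circ^2\big).
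\]
This bounds the first sum. If $V$ meets $A$, join it to a cube contained in $A$ by a path of $O(1)$ adjacent cubes, and use the triangle inequality along the path. In each tree, any adjacent pair occurs in $O(1)$ of these paths. This bounds the second sum.
\end{proof}

\begin{lemma}[Trees that agree do not overfit]\label{l:fit}
\[
Z_k\lesssim\sigma\Delta_k+\sigma_0,\qquad E_k^2\lesssim\rho_k^2+d_k^2+h^{2\alpha}+\sigma^2 .
\]
\end{lemma}

\begin{proof}
We have $Z_k=\Pn\int\xi_i\,dF_i$. Let $\bar H=N^{-1}\sum_VH_V$, and for $i\in A\cap V$ write $G_A=(G_A-H_V)+(H_V-\bar H)+\bar H$. By~\eqref{e:haar},
\[
nZ_k\le\fsum{k}_A\ \sum_{V:V\cap A\ne\emptyset}b_V\nn{G_A-H_V}+\sum_V\Big(\sum_{i\in V}\eta_i,\,H_V-\bar H\Big)+Cn\sigma_0 .
\]
By Cauchy--Schwarz and Lemma~\ref{l:overlap}, the first term is $\lesssim(nm\sigma^2)^{1/2}(N\Delta_k^2)^{1/2}=n\sigma\Delta_k$. Put $\hat H_\omega=\sum_V\Phi_\omega(V)H_V$. By Parseval's identity the second term equals
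\[
\sum_{\omega\ne0}(\hat\eta_\omega,\hat H_\omega)\le\Big(\sum_{\omega\ne0}\frac{|\hat\eta_\omega|_*^2}{\mu_\omega}\Big)^{1/2}\Big(\sum_\omega\mu_\omega\nn{\hat H_\omega}^2\Big)^{1/2}.
\]
The last sum is $\sum_{V\sim V'}\nn{H_V-H_{V'}}^2$, so this term is also $\lesssim n\sigma\Delta_k$.

For the second assertion, let $F_{0V}$ be $F_0(\cdot|x)$ at the center $x$ of $V$. By Lemma~\ref{l:overlap},
\[
E_k^2\lesssim d_k^2+h^{2\alpha}+\frac1N\sum_V\|H_V-F_{0V}\|^2 .
\]
Apply Lemma~\ref{l:event}(c) to $H_V-F_{0V}=(H_V-F_i)+(F_i-F_{0i})+(F_{0i}-F_{0V})$. Since $|(F_i-F_{0i})(I_i)|\le2|(r_i^{(k)})^{1/2}-1|$, we get
\[
\frac1N\sum_V\|H_V-F_{0V}\|^2\lesssim\frac1n\sum_V\sum_{i\in V}(H_V-F_i)(I_i)^2+\rho_k^2+h^{2\alpha}+\frac\ell m .
\]
By Jensen's inequality and the other half of Lemma~\ref{l:event}(c),
\[
\sum_{i\in V}(H_V-F_i)(I_i)^2\le\fsum{k}_{A:A\cap V\ne\emptyset}\ \sum_{i\in V}(H_V-G_A)(I_i)^2\lesssim\ell+m\fsum{k}_{A:A\cap V\ne\emptyset}\|H_V-G_A\|^2 .
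\]
Lemma~\ref{l:overlap} and $\ell/m\le\sigma^2$ complete the proof.
\end{proof}

Let $Z,\rho^2,E^2,d^2,\Delta^2$ be the averages of $Z_k,\rho_k^2,E_k^2,d_k^2,\Delta_k^2$ over $k=1,\dots,K$.

\begin{lemma}[The recursion makes the trees agree]\label{l:agree}
\[
d^2+\Delta^2/\ell\lesssim(\rho+\sigma)E+\rho^2+\sigma^2+h^{2\alpha}+1/K .
\]
\end{lemma}

\begin{proof}
Fix $1\le k<K$ and drop the superscript $(k)$. Let $e_i=F_i-F_{0i}$ and $v_i=Q_i-F_i$. Below, $A$ is a node of iteration $k+1$ and $A'$ is a node of iteration $k$. Let $e_A$, $v_A$ and $F_{0A}$ denote means over $i\in A$, and let $\pi_A=n_A/n\asymp1/N$. By~\eqref{e:rec}, $G_A=F_{0A}+e_A+v_A$.

\emph{Step 1: an energy inequality.} Decompose $n^{-1}\fsum{k+1}_A\sum_{i\in A}\|G_A-F_{0i}\|_\circ^2$ into squared mean and variance in two ways, once over the trees and once within the nodes. This gives
\[
\Pn\|e_i^{(k+1)}\|_\circ^2+\Dis_{k+1}=\fsum{k+1}_A\Big\{\pi_A\|e_A+v_A\|_\circ^2+\frac1n\sum_{i\in A}\|F_{0A}-F_{0i}\|_\circ^2\Big\}.
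\]
Since $\fsum{k+1}_A\pi_A\|e_A\|_\circ^2\le\Pn\|e_i\|_\circ^2$, it follows that
\begin{equation}\label{e:energy}
\Dis_{k+1}\le\Pn\|e_i^{(k)}\|_\circ^2-\Pn\|e_i^{(k+1)}\|_\circ^2+\Gamma_k,
\end{equation}
where
\[
\Gamma_k=\fsum{k+1}_A\pi_A\Big\{2\langle e_A,v_A\rangle_\circ+\|v_A\|_\circ^2+\max_{i\in A}\|F_{0A}-F_{0i}\|_\circ^2\Big\}.
\]

\emph{Step 2: the increment $v_A$.} As measures, $r_iQ_i=(1+\xi_i)F_i$. Hence $v_i=\xi_iF_i+(1-r_i)Q_i$. Inserting $F_i=\fsum{k}_{A'\ni X_i}G_{A'}$ gives
\[
v_A(dt)=\fsum{k}_{A'}\Big\{\frac1{n_A}\sum_{i\in A\cap A'}\xi_i(t)\Big\}G_{A'}(dt)+\frac1{n_A}\sum_{i\in A}(1-r_i)Q_i(dt).
\]
Let $\varepsilon_A=n_A^{-1}\sum_{V:V\cap A\ne\emptyset}a_V$, and let $\rho_A^2$ be the mean of $(\sqrt{r_i}-1)^2$ over $A$. Then
\begin{equation}\label{e:avg}
\fsum{k+1}_A\pi_A\varepsilon_A^2\lesssim\sigma^2,\qquad\fsum{k+1}_A\pi_A\rho_A^2=\rho_k^2 .
\end{equation}
Because $A\cap A'$ is a rectangle, the term in braces in $v_A$ is at most $\varepsilon_A$ in absolute value. Also $|1-r|\le2|\sqrt r-1|+(\sqrt r-1)^2$, and the mean of the $Q_i$ over $A$ is $G_A$. By Cauchy--Schwarz, every bounded function $\phi$ therefore satisfies
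\begin{equation}\label{e:incr}
\Big|\int\phi\,dv_A\Big|\le\varepsilon_A\fsum{k}_{A':A'\cap A\ne\emptyset}\Big(\int\phi^2dG_{A'}\Big)^{1/2}+2\rho_A\Big(\int\phi^2dG_A\Big)^{1/2}+\rho_A^2\sup|\phi| .
\end{equation}
Together with $\|v_A\|_{\TV}\le2$, this gives $\|v_A\|_{\TV}\lesssim\varepsilon_A+\rho_A$.

\emph{Step 3: the bound on $\Gamma_k$.} For $\|\cdot\|$ we have $|\langle e_A,v_A\rangle|\le\|e_A\|\,\|v_A\|_{\TV}$. By~\eqref{e:tv} and~\eqref{e:avg},
\[
\Gamma_k\lesssim(\rho_k+\sigma)E_k+\rho_k^2+\sigma^2+h^{2\alpha}.
\]
For $\nn\cdot$ the inner product is $\int\phi_{e_A}dv_A$. By~\eqref{e:incr} and Lemma~\ref{l:mono}, it is at most $C\ell$ times
\[
\varepsilon_A\fsum{k}_{A':A'\cap A\ne\emptyset}\big(\|e_A\|+\|G_{A'}-F_{0A'}\|\big)+\rho_A\big(\|e_A\|+\|G_A-F_{0A}\|\big)+\rho_A^2 .
\]
Each node meets $O(1)$ nodes of any other tree. Cauchy--Schwarz, \eqref{e:tv} and~\eqref{e:avg} now give, for this norm,
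\[
\Gamma_k\lesssim\ell\big\{(\rho_k+\sigma)(E_k+E_{k+1})+\rho_k^2+\sigma^2+h^{2\alpha}\big\}.
\]
Sum~\eqref{e:energy} over $k$ and divide by $K$. By~\eqref{e:tv}, the remaining terms $\Dis_1$ and $\Pn\|e_i^{(1)}\|_\circ^2$ are $O(1)$ for $\|\cdot\|$ and $O(\ell)$ for $\nn\cdot$. Cauchy--Schwarz in $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Insert the bound on $d^2$ from Lemma~\ref{l:agree} into the average of the second bound of Lemma~\ref{l:fit}, and solve the quadratic inequality for $E$. Then use Lemma~\ref{l:agree} again. We obtain
\begin{equation}\label{e:close}
E^2+\Delta^2/\ell\lesssim\rho^2+\sigma^2+h^{2\alpha}+1/K .
\end{equation}
The first bound of Lemma~\ref{l:fit} now yields
\begin{equation}\label{e:Z}
Z\le C\sigma\sqrt\ell\,(\rho+\sigma+h^\alpha+K^{-1/2})+C\sigma_0\le\tfrac12\rho^2+C'\big(\Xi+\sqrt{\Xi/K}\big).
\end{equation}
Next sum Lemma~\ref{l:entropy} over $k$, with reference $F_0$. A tree has at most $N$ terminal nodes, so \eqref{e:log}, Lemma~\ref{l:event}(b) and $D_K\ge0$ give
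\[
\rho^2\le Z+C(h^{2\alpha}+\ell/m+\ell/K).
\]
With~\eqref{e:Z} this gives $\rho^2\lesssim\Xi+\ell/K$. By~\eqref{e:close},
\[
\frac1K\sum_{k=1}^K\ISE(F^{(k)})\le E^2\lesssim\Xi+\ell/K .
\]
Neither $\Omega$ nor $\Xi$ depends on the trees. Take expectations using Lemma~\ref{l:noise}, and bound the error by $1$ on the exceptional events.
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
Take a grid of side $h_0=1/\lceil n^{1/(2\alpha+p)}\rceil$. For $x$ in its cube $V$ let
\[
F_0(t|x)=t\,\{1/2+c_0\varsigma_V\operatorname{dist}(x,\partial V)^\alpha\},\qquad\varsigma_V=\pm1 .
\]
For a small constant $c_0$ all these belong to $\mathcal F$. Changing one sign moves $F_0$ by a squared distance of order $c_0^2h_0^{2\alpha+p}$, on that cube only. It changes the law of the uncensored sample by a Kullback--Leibler divergence $\lesssim c_0^2nh_0^{2\alpha+p}\le c_0^2$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} gives a risk $\gtrsim h_0^{2\alpha}$.
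\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:qh}]
Let $s=(\ell/m)^{1/3}\le\ell^{-7/3}$. Call a rectangle \emph{admissible} if it obeys Assumption~\ref{a:size}, and let $\bar F_A$ be the average of $F_0(\cdot|x)$ over $x\in A$.

\emph{Step 1: all node estimates are accurate to order $s$.} Write $U=U_1$ and $Y=1\{T\le U\}$. The events $\{X\in A,U\in J\}$ and $\{X\in A,U\in J,Y=1\}$, for rectangles $A$ and intervals $J$, form a Vapnik--Chervonenkis class. By the relative deviation inequality \citep[Theorem~5.1]{bbl}, with probability at least $1-1/n$ each of their counts differs from its mean $\mu$ by $O(\sqrt{\mu\ell}+\ell)$. For admissible $A$ and $|J|\ge s$, the set $A\times J$ then contains $\gtrsim ms$ observations. The sample mean of $Y$ there is within $O(\sqrt{\ell/(ms)})=O(s)$ of the mean of $\bar F_A(t)$ over $J$.

At an observed monitoring time $u$, the unsmoothed NPMLE equals $\max_{a\le u}\min_{b\ge u}$ of the sample mean of $Y$ over $A\times[a,b]$ \citep{gw}. For $t\in[1/8,7/8]$, choose an observed $u\in[t,t+s]$ and $b=t+2s$. This gives $\hat F_A(t)\le\bar F_A(t+2s)+O(s)$. An observed $u\in[t-s,t]$ and $a=t-2s$ give the matching lower bound. Since $\bar F_A$ is Lipschitz,
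\begin{equation}\label{e:node}
|\hat F_A(t)-\bar F_A(t)|\lesssim s\quad\text{for all admissible $A$ and }t\in[1/4,3/4].
\end{equation}
In both examples below $\bar F_A$ is within $O(s)$ of a linear function, so \eqref{e:node} also holds after the smoothing allowed in Section~\ref{s:qh}.

\emph{Step 2: oscillation in the covariates.} Let $F_0(t|x)=t\{1/2+h^\alpha\sin(2\pi x_1/h)/8\}$, which is in $\mathcal F$. The sine has root mean square $1/\sqrt2$, but its mean over an admissible rectangle is at most $1/(2\pi)$ in absolute value. By~\eqref{e:node} and convexity, $|\hat F(t|x)-t/2|\le th^\alpha/(16\pi)+Cs$ on $[1/4,3/4]$. Hence $\ISE(\hat F)^{1/2}\ge ch^\alpha-Cs$ with probability at least $1-1/n$.

\emph{Step 3: oscillation in time.} Let $q=\lceil C_2\ell/s\rceil$, with $C_2\ge1$ to be chosen. Divide $[1/4,3/4]$ into $q$ equal intervals. Let $\psi_j$ be the tent with slopes $\pm1/4$ on the $j$th, and let $\gamma=\int\psi_j^2\asymp q^{-3}$. Take $F_0(t|x)=t/2+\sum_j\varsigma_j\psi_j(t)$, with independent uniform signs $\varsigma_j$. Each such $F_0$ is in $\mathcal F$ and is within $O(s)$ of $t/2$.

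Fix $x$, and let $\mathcal D$ be the observations with $|X_i-x|\le\zeta h$. The likelihood of one observation involves at most one sign, so the signs are independent given $\mathcal D$. Put $\bar\varsigma_j=\E(\varsigma_j|\mathcal D)$. Changing one sign changes the law of $\mathcal D$ by a divergence $O(mq^{-3})$, which bounds the mutual information between $\varsigma_j$ and $\mathcal D$. Pinsker's inequality gives $\E\bar\varsigma_j^2\lesssim mq^{-3}$. Therefore $|\bar\varsigma|_2\lesssim\sqrt m/q$ with probability at least $3/4$.

For a distribution $G$ put $z_j(G)=\gamma^{-1/2}\int\{G(t)-t/2\}\psi_j(t)\,dt$. By~\eqref{e:node} and Bessel's inequality, $|z(\hat F_A)|_2\lesssim s$. The admissible $A\ni x$ produce at most $(n+1)^{2p}$ estimates $\hat F_A$, all determined by $\mathcal D$. Apply Hoeffding's inequality given $\mathcal D$, with a union bound. With overall probability at least $1/2$,
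\[
\sum_j\varsigma_jz_j(\hat F_A)\lesssim s\big(\sqrt m/q+\sqrt\ell\big)\quad\text{for all admissible }A\ni x .
\]
The same bound then holds for the convex combination $\hat F(\cdot|x)$. On the other hand, $\sum_j\varsigma_jz_j(F_0)=q\sqrt\gamma\asymp q^{-1/2}$. The ratio of the bound to this value is
\[
\lesssim s\sqrt{m/q}+s\sqrt{\ell q}\lesssim C_2^{-1/2}+(C_2\ell^2s)^{1/2}.
\]
It is below $1/2$ if $C_2$ and then $n$ are large. By Cauchy--Schwarz and Bessel's inequality, $\|\hat F(\cdot|x)-F_0(\cdot|x)\|^2\ge q\gamma/4\gtrsim(s/\ell)^2$ with probability at least $1/2$. Integrating over $x$ shows that some choice of signs has risk $\gtrsim(s/\ell)^2$.

Use Step 2 if $ch^\alpha\ge2Cs$, and Step 3 otherwise. In both cases the risk is $\gtrsim(h^{2\alpha}+s^2)/\ell^2$. Finally, $s^2\ge m^{-2/3}$, and $\max\{h^{2\alpha},(nh^p)^{-2/3}\}\ge n^{-2\alpha/(3\alpha+p)}$ for every $h$.
\end{proof}

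\begin{proof}[Proof of Theorem~\ref{t:K}]
Let $q=\lceil C_3\sqrt K\rceil$, $g(t)=\sin(4\pi qt)1\{1/2<t\le1\}$, and
\[
f_0(t|x)=\tfrac12+\tfrac14\,g(t)\cos(2\pi x_1).
\]
Then $F_0\in\mathcal F$ and its marginal is $F^{(0)}$. We may assume $c\le1$, so that $m\ge\ell^5$ and Sections~\ref{s:prelim} and~\ref{s:upper} apply. This time take the reference $F_*=F^{(0)}$, for which $D_0=0$ and $Y_{ij}=0$.

The function $F_0(t|x)-t/2$ is $O(1/q)$ and vanishes for $t\le1/2$. Hence $\E\{F_{0i}(I_i)/F_*(I_i)\}\le1+C/q^2$. By Markov's inequality, $\Pn\log\{F_{0i}(I_i)/F_*(I_i)\}\le C/q^2+\ell/n$ with probability at least $1-1/n$. Sum Lemma~\ref{l:entropy} up to $k\le K$, and use~\eqref{e:log} and~\eqref{e:Z} with $k$ in place of $K$. With probability $1-O(1/n)$,
\[
\max_{k\le K}D_k\lesssim K\Xi+\sqrt{K\Xi}+K/q^2 .
\]
A node has volume of order $n_A/n$. So \eqref{e:rec} and Pinsker's inequality give, for $1\le k\le K$,
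\[
\int_{\mathcal X}\Big|\int g\,dF^{(k)}(\cdot|x)\Big|dx\lesssim\Pn\Big|\int g\,dQ_i^{(k-1)}\Big|\le\sqrt{2D_{k-1}}+\Pn\Big|\int g\,dQ_i^*\Big| .
\]
The last term has mean $O(1/q)$, because $|\int g\,dQ_i^*|\lesssim1/\{qF_*(I_i)\}$ and $\E\{1/F_*(I_i)\}\le3$. Also $\E K\Xi\lesssim K\delta^2\le c$. Choose $C_3$ large and $c$ small. By Markov's inequality, with probability at least $1/2$ the left side is below $1/100$ for all $k\le K$.

For $F_0$ the same quantity equals $\int_0^1|\cos(2\pi x_1)|\,dx_1/16=1/(8\pi)>1/100$. Integration by parts gives $|\int g\,du|\le4\pi q\|u\|$. Hence $\ISE(F^{(k)})\gtrsim q^{-2}\gtrsim1/K$ for all $k\le K$.
\end{proof}

\section{Proof of Proposition~\ref{p:ert}}

Here constants depend on $p$ and $\kappa$. By induction, every side of a child node is at least $\kappa^2$ times the longest side of its parent. Terminal nodes therefore have sides in $[\kappa^2H,H]$. This gives Assumption~\ref{a:size} when $C_0\ge2/\kappa^2$ and $\zeta\ge C_0$.

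Each split multiplies the volume by at most $1-\kappa$, and a terminal node has volume at least $(\kappa^2H)^p$. The longest side of a node is at least the $p$th root of its volume. So, along any path from the root, the reciprocals of the longest sides sum to $O(1/H)$.

Fix adjacent cubes $V$ and $V'$. At a node that contains both and has longest side $a$, the conditional probability that some candidate cut passes through $V\cup V'$ is at most $2ph/\{(1-2\kappa)\kappa a\}$. This bound does not depend on which candidate is selected. Summing along the path, $V\cup V'$ is cut with probability $O(h/H)$, which is at most $1/2$ for large $C_0$.

The $B$ trees of an iteration are independent given the data and the earlier iterations. By Hoeffding's inequality, fewer than $B/4$ of them leave $V\cup V'$ uncut with probability at most $e^{-B/8}$. A union bound over at most $ph^{-p}$ pairs and $K$ iterations completes the proof.\qed

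\end{document}
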